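# How Many Dot Products Survive a Gaussian Random Projection? Exact Exponents for Distortion and Sign Flips

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees on the dot product under random projection are proved for one pair of vectors, and extended to many pairs by the union bound. We determine how far this step can be improved. Consider two sets of unit vectors, such as classifiers and data points, that form $N$ pairs and are projected to $k$ dimensions. For every acute angle $\theta$ we construct sets with $N=(1+\frac12\cot^2\theta)^{k+o(k)}$ in which, with high probability, some pair at angle $\theta$ loses the sign of its dot product. The construction works against every random linear map drawn independently of the data, provided the input dimension is large.

We then prove that for Gaussian projections no configuration is worse on the exponential scale. The union bound reaches only $(1+\cot^2\theta)^{k/2+o(k)}$ pairs, even with the exact flipping probability. More generally, for Gaussian projections we find the exact exponent of the critical $N$ at every angle and every fixed distortion $\epsilon\in(0,1)$, in both tails. The proof uses methods from spin glass theory, and its multiplicative constants are not explicit.

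**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; I.5.1 [Pattern Recognition]: Models—Statistical

**General Terms:** Theory

**Keywords:** Random projection; Sign flipping; Lower bounds; Union bound; Ultrametricity

## 1. INTRODUCTION

Random projection (RP) is often used to compress a collection of queries or classifiers together with a collection of data points. What must survive is the table of dot products between the two collections, or at least its signs.

Kabán [8] showed that a single dot product obeys the same tail bound $\exp(-k\epsilon^2/8)$ as a Euclidean distance, by removing a union bound from the usual proof. She deduced that a pair at angle $\theta$ changes sign with probability at most $\exp(-k\cos^2\theta/8)$. For Gaussian matrices the single pair is fully understood. Its flipping probability is known exactly [6, 9, 18], and equals $(\sin\theta)^{k+o(k)}$.

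A second union bound, over the $N$ pairs, is still needed to use these results. Its cost is known to be of the right order for distances and dot products in the usual range of parameters [1, 11]; see [7] for the remaining range for distances. The sharp constant is known for the norm of a single vector [2]. None of these results says whether the union bound over pairs has the right exponent. There is reason to doubt it, because a large table of dot products that are all far from zero must have strongly dependent entries.

In this paper we find the right exponent. For signs and Gaussian RP, the worst-case dimension required by $N$ pairs is
$$k=(1+o(1))\,\frac{\ln N}{\ln(1+\frac12\cot^2\theta)},\tag{1}$$
where $\theta$ is fixed and $N\to\infty$. The guarantee covers all pairs whose cosine is at least $\cos\theta$ in absolute value. The worst case is taken over the input dimension and over all pairs of sets whose sizes have product at most $N$. No data-independent random linear map does better. The ratio of the dimension given by the union bound to (1) exceeds 1, and tends to 2 as $\theta\to0$.

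For Gaussian RP we solve the same problem for any fixed distortion $\epsilon\in(0,1)$. At cosine $c>0$, the union bound has the right exponent precisely when the bad event is that the dot product falls to $-c$ or beyond.

Section 2 gives the constructions, and Section 3 proves the inequality that shows they are optimal. Sections 4 and 5 draw the consequences.

### 1.1 Background and motivation

A *Gaussian RP* is a $k\times d$ matrix $R$ with i.i.d. $\mathcal N(0,1/k)$ entries. Throughout, $\mathcal X,\mathcal Y$ are finite sets of unit vectors in $\mathbb R^d$. Replacing $y$ by $-y$ exchanges acute and obtuse angles, so we consider cosines $c\in[0,1]$.

If $x^Ty=c$, then $k\,x^TR^TRy$ is a sum of $k$ independent copies of $XY$, where
$$(X,Y)\sim\mathcal N(0,Q_c),\qquad Q_c=\begin{pmatrix}1&c\\c&1\end{pmatrix}.$$
Let $\Lambda_c=\left(-\frac1{1-c},\frac1{1+c}\right)$, with $1/0=\infty$. For $\lambda\in\Lambda_c$,
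$$\mathrm Ee^{\lambda XY}=\Delta_c^{-1/2},\qquad \Delta_c=1-2\lambda c-\lambda^2(1-c^2).$$
By Cramér's theorem, the projected dot product reaches a value $t$ with probability $e^{-kI(c,t)+o(k)}$, where $I(c,t)=\sup_\lambda(\lambda t+\frac12\ln\Delta_c)$. The union bound therefore handles about $e^{kI(c,t)}$ pairs.

We shall see that for many pairs, $-\frac12\ln\Delta_c$ must be replaced by the following function.

**Definition.** For $\lambda\in\Lambda_c$ and $\lambda_0=-2c/(1-c^2)$, let
$$V(\lambda,c)=\begin{cases}\frac12\ln\frac{1-\lambda(1-c)}{1+\lambda(1-c)}-\ln(1-\lambda),&\lambda\ge0,\\[3pt]-\ln\left(1-\lambda c-\frac12\lambda^2(1-c^2)\right),&\lambda_0\le\lambda\le0,\\[3pt]-\frac12\ln\Delta_c,&\lambda\le\lambda_0,\end{cases}$$
and let $J(c,t)=\sup_{\lambda\in\Lambda_c}(\lambda t-V(\lambda,c))$.

The function $V$ is convex and continuously differentiable in $\lambda$. It satisfies $V(0)=0$, $V'(0)=c$, and $V'(\lambda_0)=-c$ when $c<1$. At the left end of $\Lambda_c$, $V'$ tends to $-\infty$ (to $0$ if $c=1$). At the right end it tends to $(1+c)(3+c^2)/(4c)\ge1+c$.

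Hence, whenever $0<|t-c|<1$, the supremum defining $J$ is attained at a $\lambda$ with $V'(\lambda)=t$, and this $\lambda$ has the sign of $t-c$. For $c=\cos\theta\in(0,1)$ and $t=0$ the maximiser is $-c/(1-c^2)$, which gives
$$J(c,0)=\ln\left(1+\tfrac12\cot^2\theta\right),\qquad I(c,0)=\tfrac12\ln(1+\cot^2\theta).$$

We say that a pair $(x,y)$ *crosses* $t$ if $x^TR^TRy-t$ is zero or has the sign of $t-x^Ty$.

## 2. LOWER BOUNDS ON THE DOT PRODUCTS OF MANY PROJECTED POINTS

Our examples consist of many mutually orthogonal clusters, in the manner of Derrida's hierarchical energy models [4]. An unlucky cluster is found first, and then an unlucky pair within it. The number of clusters enters $|\mathcal X||\mathcal Y|$ twice, and this is the source of the new exponent.

**Theorem 2.1 (Sign flips under any linear map).** *Let $\theta\in(0,\pi/2)$ and $\eta,\delta>0$. Let $k$ be large enough, and then let $d$ be large enough. For every distribution of a $k\times d$ matrix $R$, there are $\mathcal X,\mathcal Y\subset\mathbb R^d$ with*
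$$|\mathcal X||\mathcal Y|\le e^{\eta k}\left(1+\tfrac12\cot^2\theta\right)^k$$
*such that, with probability at least $1-\delta$, some $x\in\mathcal X$ and $y\in\mathcal Y$ at angle $\theta$ have $x^TR^TRy\le0$.*

*Proof.* Put
$$\rho^2=\left(1+\tfrac12\cot^2\theta\right)^{-1},\qquad p=\tfrac12(\rho^2-1-\ln\rho^2),\qquad q=\tfrac12\rho^2\cot^2\theta,$$
so that $2p+q=\ln(1+\frac12\cot^2\theta)$. Let $n_1=\lceil e^{k(p+\eta/4)}\rceil$ and $n_2=\lceil e^{k(q+\eta/4)}\rceil$. Take orthonormal vectors $e_a,e_{aj}$ for $a\le n_1$, $j\le n_2$, and set
$$\mathcal X=\{e_a\},\qquad\mathcal Y=\{e_a\cos\theta+e_{aj}\sin\theta\}.$$
Then $|\mathcal X||\mathcal Y|=n_1^2n_2$ is as required for large $k$.

As in [10, 2], we randomise the data and fix the map. By averaging, it suffices to treat a fixed $R$ and a uniformly random orthonormal frame.

Write $R=B\Pi$, where $B$ is $k\times k$ and $\Pi$ has orthonormal rows. A corner of fixed size of a Haar orthogonal matrix, multiplied by $\sqrt d$, converges in total variation to a standard Gaussian matrix as $d\to\infty$ [5]. So we may replace $\sqrt d\,\Pi e_a$ and $\sqrt d\,\Pi e_{aj}$ by independent standard Gaussian vectors $g_a,g_{aj}\in\mathbb R^k$, with an error that does not depend on $R$.

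With $G=B^TB$, the projected dot product of pair $(a,j)$ is a positive multiple of
$$g_a^TGg_a\cos\theta+g_a^TGg_{aj}\sin\theta.$$
We have $g_a^TGg_a\le\|g_a\|\|Gg_a\|$. Therefore, given $g_a$, this expression is nonpositive with probability at least $\Pr\{\mathcal N(0,1)\ge\|g_a\|\cot\theta\}$.

Now $\Pr\{\|g_a\|^2\le\rho^2k\}=e^{-kp+o(k)}$, so some $a$ has this property with probability tending to 1. For that $a$, each $j$ independently loses its sign with probability at least $e^{-kq+o(k)}$. Some $j$ does so with probability tending to 1. □

For general thresholds we need two lemmas, which will also serve in the upper bound. Fix $c$ and $\lambda\in\Lambda_c$. Put $A=\lambda\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and for a symmetric $2\times2$ matrix $P$ define
$$\Delta(P)=\det(\mathrm{Id}-PA)=1-2\lambda P_{12}-\lambda^2\det P,$$
$$U(P)=\tfrac12\ln\Delta(P)-\ln\Delta\!\left(\tfrac{Q_c+P}2\right).$$
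The eigenvalues of $Q_c^{1/2}AQ_c^{1/2}$ are less than 1. Hence $\Delta(P)>0$ whenever $0\preceq P\preceq Q_c$. Call such a $P$ *admissible* if also $Q_c+P\preceq2\,\mathrm{Id}$.

**Lemma 2.2.** *The maximum of $U$ over admissible $P$ is $V(\lambda,c)$. It is attained at $P=\mathrm{diag}(1-\alpha^2,1-\beta^2)$ for some $\alpha,\beta\in[0,1]$ with $\alpha\beta=c$.*

*Proof.* Write $e=P_{12}$ and $w=\Delta(P)$. Admissibility gives
$$(1-P_{11})(1-P_{22})\ge(c+|e|)^2,$$
and so $\det(Q_c-P)\ge4ce_+$. Since the determinant is a quadratic form,
$$\Delta\!\left(\tfrac{Q_c+P}2\right)=\frac{w+\Delta_c}2+\frac{\lambda^2}4\det(Q_c-P)\ \ge\ \frac{w+\Delta_c}2+\lambda^2ce_+.\tag{2}$$
Thus $U(P)\le u(w)$, where $u(w)=\frac12\ln w-\ln\frac{w+\Delta_c}2$. The function $u$ increases up to $w=\Delta_c$ and then decreases. Put $w_0=1-\lambda^2(1-c)^2$. The three branches of $V$ are $u(w_0)$, $u(1)$ and $u(\Delta_c)$ respectively. This settles the upper bound for $\lambda\le\lambda_0$.

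Suppose $\lambda_0\le\lambda<0$, so that $\Delta_c\ge1$. Only $w>1$ needs attention. Then $2|\lambda|e\ge w-1$, because $\det P\ge0$. Put $\kappa=(1+\Delta_c)/2$, and note that $\kappa\le1+|\lambda|c$. The right side of (2) is at least
$$\kappa+(1+|\lambda|c)\frac{w-1}2\ \ge\ \kappa\,\frac{1+w}2\ \ge\ \kappa\sqrt w .$$
Hence $U(P)\le-\ln\kappa=u(1)$.

Suppose $\lambda\ge0$, so that $\Delta_c\le w_0$. Only $w<w_0$ needs attention. By Cauchy–Schwarz,
$$\sqrt{P_{11}P_{22}}\le1-\sqrt{(1-P_{11})(1-P_{22})}\le1-c-|e|.$$
So $w\ge w_0-2\lambda e+2\lambda^2(1-c)|e|$. It follows that $e>0$ and $w_0-w\le2\lambda e(1-\lambda(1-c))$. Put $\kappa=(w_0+\Delta_c)/2=(1-\lambda)(1+\lambda(1-c))$. The right side of (2) is at least
$$\kappa-\frac{w_0-w}2\cdot\frac{1-\lambda}{1-\lambda(1-c)}=\kappa\,\frac{1+w/w_0}2\ \ge\ \kappa\sqrt{w/w_0}.$$
Hence $U(P)\le u(w_0)$.

Finally, the stated diagonal matrices are admissible and have $\det(Q_c-P)=0$. So $U(P)=u(w)$ for them, with $w=1-\lambda^2(1-\alpha^2)(1-\beta^2)$ ranging over $[w_0,1]$. This interval contains $\Delta_c$ when $\lambda\le\lambda_0$. □

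Next, take matrices and numbers
$$0=Q^{(0)}\preceq\dots\preceq Q^{(r+1)}=Q_c,\qquad \tfrac12=m_0<\dots<m_r=1,$$
and independent vectors $z_j\sim\mathcal N(0,Q^{(j+1)}-Q^{(j)})$ for $0\le j\le r$. For a positive function $\varphi$ on $\mathbb R^2$ define
$$F_{r+1}=\ln\varphi(z_0+\dots+z_r),\qquad F_j=\frac1{m_j}\ln\mathrm E_{z_j}e^{m_jF_{j+1}},\qquad F(\varphi)=F_0.\tag{3}$$
From now on, $\psi(X,Y)=e^{\lambda XY}$. The first part of the next proof is a computation of Crisanti–Sommers type [3].

**Lemma 2.3.** *Let $\bar Q=2\sum_{j=1}^r(m_j-m_{j-1})Q^{(j)}$. Then $F(\psi)\le U(Q_c-\bar Q)$, with equality if $r=1$.*

*Proof.* All the integrals converge, by Jensen's inequality and $\mathrm E\psi<\infty$. Let $D_j=\sum_{i\ge j}m_i(Q^{(i+1)}-Q^{(i)})$, so that $0=D_{r+1}\preceq\dots\preceq D_0\preceq Q_c$. With $z=z_0+\dots+z_{j-1}$, Gaussian integration and backward induction give
$$F_j=\tfrac12z^TA(\mathrm{Id}-D_jA)^{-1}z+\sum_{i\ge j}\frac1{2m_i}\ln\frac{\Delta(D_{i+1})}{\Delta(D_i)}.$$
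The numbers $\omega_j=1/m_{j-1}-1/m_j$, $1\le j\le r$, are positive and sum to 1. Put $P=\sum_j\omega_jD_j$. Summation by parts gives
$$F_0=-\ln\Delta(D_0)+\tfrac12\sum_j\omega_j\ln\Delta(D_j),\qquad Q_c=2D_0-P,\qquad D_0=Q_c-\tfrac12\bar Q.$$
In particular $P=Q_c-\bar Q$. Because the $D_j$ are totally ordered,
$$\sum_j\omega_j\det D_j-\det P=\tfrac12\sum_{i,j}\omega_i\omega_j\det(D_i-D_j)\ge0.$$
Hence $\sum_j\omega_j\ln\Delta(D_j)\le\ln\sum_j\omega_j\Delta(D_j)\le\ln\Delta(P)$, with equality if $r=1$. □

**Theorem 2.4 (Worst-case configurations for Gaussian RP).** *Let $c\in[0,1]$, $0<|t-c|<1$ and $\eta>0$. For all large $k$ there are $d$ and $\mathcal X,\mathcal Y\subset\mathbb R^d$ with $|\mathcal X||\mathcal Y|\le e^{k(J(c,t)+\eta)}$ such that, with probability tending to 1 as $k\to\infty$, some pair with $x^Ty=c$ crosses $t$ under Gaussian RP.*

*Proof.* Choose $\lambda$ with $V'(\lambda)=t$, and take $\alpha,\beta$ from Lemma 2.2. For independent standard normals $g,g',g''$ put
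$$X=\alpha g+\sqrt{1-\alpha^2}\,g',\qquad Y=\beta g+\sqrt{1-\beta^2}\,g'',\qquad\bar\psi(g)=\mathrm E[e^{\lambda XY}\mid g].$$
Keep $\alpha,\beta$ fixed and let $\lambda$ vary. By Lemma 2.3 with $r=1$ and Lemma 2.2, the function $2\ln\mathrm E\bar\psi^{1/2}$ lies below $V$ and touches it at the chosen $\lambda$. Its derivative there is therefore $t$.

Let $\mathbb P$ be the Gaussian law with density $e^{\lambda XY}\bar\psi^{-1/2}e^{-V/2}$ relative to that of $(g,g',g'')$. The derivative just computed says that $\mathrm E_{\mathbb P}XY=t$.

Let $L_1,L_2,L_3$ be the log-likelihood ratios, under $\mathbb P$ against the standard law, of $g$, of $g'$ given $g$, and of $g''$ given $(g,g')$. Then $L_1=\frac12\ln\bar\psi-\frac12V$ and $L_2+L_3=\lambda XY-\ln\bar\psi$. Their means $p_i\ge0$ under $\mathbb P$ therefore satisfy
$$2p_1+p_2+p_3=\lambda t-V=J(c,t).$$

Let $n_i=\lceil e^{k(p_i+\eta/5)}\rceil$. Take orthonormal vectors $e_a,e'_{ai},e''_{aj}$ for $a\le n_1$, $i\le n_2$, $j\le n_3$, and set
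$$\mathcal X=\{\alpha e_a+\sqrt{1-\alpha^2}\,e'_{ai}\},\qquad\mathcal Y=\{\beta e_a+\sqrt{1-\beta^2}\,e''_{aj}\}.$$
Then $|\mathcal X||\mathcal Y|\le n_1^2n_2n_3$ is as required. The map $\sqrt kR$ sends the frame to independent standard Gaussian vectors.

Let $\mathcal G_3\subset(\mathbb R^k)^3$ be the set of triples for which the coordinate average of $XY$ lies beyond $t$, as seen from $c$, and the coordinate average of each $L_i$ is at most $p_i+\eta/10$. By the central limit theorem, $\mathbb P^{\otimes k}(\mathcal G_3)\to1/2$. For $i=2,1$, let $\mathcal G_i\subset(\mathbb R^k)^i$ consist of the tuples given which $\mathcal G_{i+1}$ has conditional probability at least $1/10$. Then $\mathbb P^{\otimes k}(\mathcal G_1)\ge1/10$ for large $k$.

On $\mathcal G_i$ the $i$-th likelihood ratio is at most $e^{k(p_i+\eta/10)}$. So a fresh standard Gaussian vector extends any member of $\mathcal G_{i-1}$ (the empty tuple if $i=1$) to a member of $\mathcal G_i$ with probability at least $\frac1{10}e^{-k(p_i+\eta/10)}$. We can thus choose $a$, then $i$, then $j$. Each stage fails with probability at most $\exp(-e^{k\eta/10}/10)$. □

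## 3. MATCHING UPPER BOUNDS

The union bound controls the expectation of a sum over pairs. We control the expectation of its square root instead.

**Theorem 3.1 (Square-root moment bound).** *Let $c\in[0,1]$, $\lambda\in\Lambda_c$ and $\eta>0$. There are $\delta>0$ and $C<\infty$, depending only on $c,\lambda,\eta$, with the following property. For all $k,d$, all $\mathcal X,\mathcal Y$, and all probability distributions $\mu,\nu$ on these sets, a Gaussian RP satisfies*
$$\mathrm E\Big(\sum_{x,y:\ |x^Ty-c|\le\delta}\mu(x)\nu(y)\,e^{\lambda k\,x^TR^TRy}\Big)^{1/2}\le C\,e^{k(V(\lambda,c)+\eta)/2}.$$

We will add rows to $R$ one at a time, and examine a point where the bound would first fail. This maximum-principle strategy is due to Mourrat [12, 13], who used it for non-convex spin glasses with Gaussian energies. The structural arguments in Steps 2 and 3 below adapt Panchenko's synchronisation method [16, 17]. Here the energy is not Gaussian, and we need an explicit bound that is uniform over all configurations. The product form $\mu\otimes\nu$ will supply exactly the admissibility constraint of Lemma 2.2.

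### 3.1 Tools

Consider a symmetric random array $(O^{ll'})_{l\ne l'}$ whose law is invariant under permutations of the indices. Let $\zeta$ be the law of $O^{12}$. The array satisfies the *Ghirlanda–Guerra (GG) identities* if, for every $n\ge2$, the law of $O^{1,n+1}$ given $(O^{ll'})_{l,l'\le n}$ is
$$\frac1n\Big(\zeta+\sum_{l=2}^n\delta_{O^{1l}}\Big).$$
Applying a measurable function entrywise preserves these identities. We use three published facts.

**(F1)** [15, Ch. 2] Let $(u_a)$ be a Poisson process on $(0,\infty)$ with intensity $\frac12u^{-3/2}du$. Let $\omega_a$ be i.i.d. marks, and let $Z(\omega)>0$ be integrable. The points $(u_aZ(\omega_a)/(\mathrm E\sqrt Z)^2,\omega_a)$ form the same Poisson process, with independent marks whose law is tilted by $\sqrt Z/\mathrm E\sqrt Z$. Also $\mathrm E|\ln\sum u_a|<\infty$ and $\mathrm E[\sum u_a^2/(\sum u_a)^2]=1/2$.

**(F2)** [14], together with the Dovbysh–Sudakov representation [15, Ch. 1]. Suppose a real GG array is the off-diagonal part of a bounded positive semidefinite array with constant diagonal. Then it is *ultrametric*: $O^{23}\ge\min(O^{12},O^{13})$ almost surely.

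**(F3)** [15, Ch. 2] Suppose an ultrametric GG array takes values in $\{0,\dots,r\}$, with $\Pr\{O^{12}\le j\}=m_j$ and $0<m_0<\dots<m_r=1$. Then it is distributed as the array of depths of last common ancestors of leaves sampled from the Ruelle probability cascade with parameters $m_0,\dots,m_{r-1}$. Moreover, attach independent copies of $z_j$ to the vertices at depth $j+1$, for $j<r$. If $\ln\varphi$ is bounded, then the expected logarithm of the cascade average of $\mathrm E_{z_r}\varphi(z_0+\dots+z_r)$ equals $F(\varphi)$ from (3).

For pairs of unit vectors $\sigma=(x,y)$ and $\sigma'=(x',y')$, define four positive semidefinite kernels, each bounded by 1:
$$K_1=x^Tx',\qquad K_2=y^Ty',\qquad K_3=\tfrac14(x+y)^T(x'+y'),$$
$$K_4=\tfrac12\big[(x^Tx')(y^Ty')+(x^Ty')(y^Tx')\big].$$
Put $q_\pm=\frac12(x^Ty'\pm y^Tx')$ and
$$Q(\sigma,\sigma')=\begin{pmatrix}K_1&q_+\\q_+&K_2\end{pmatrix}.$$
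Both $q_+=2K_3-\frac12(K_1+K_2)$ and $q_-^2=K_1K_2+q_+^2-2K_4$ are polynomials in $K=(K_1,\dots,K_4)$.

List all monomials in $K$, including the constant 1, as $\pi_1,\pi_2,\dots$. Each is a positive semidefinite kernel. Let $g_p$ be independent centred Gaussian fields with covariances $\pi_p$.

An *$M$-system* consists of a finite set $\Sigma$ of pairs with $|x^Ty-c|\le1/M$, positive weights $w_\sigma$, and a field
$$H=f+\sum_{p\le M}b_pg_p.$$
Here the $b_p$ are constants, and $f$ is independent of the $g_p$ with $\mathrm Ee^{f(\sigma)}<\infty$. Write $Z=\sum_\sigma w_\sigma e^{H(\sigma)}$. Let $\langle\cdot\rangle$ average over independent samples $\sigma^1,\sigma^2,\dots$ from the probabilities $w_\sigma e^{H(\sigma)}/Z$. Let
$$\mathrm E'[\cdot]=\mathrm E[\sqrt Z\,\cdot]/\mathrm E\sqrt Z.$$
For a fresh standard Gaussian vector $\xi\in\mathbb R^d$, abbreviate $\langle\varphi\rangle=\langle\varphi(\xi^Tx,\xi^Ty)\rangle$.

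### 3.2 The effect of one more row

**Lemma 3.2.** *Fix $c$, $\lambda\in\Lambda_c$ and $\eta>0$, and let $M$ be large enough. Suppose that an $M$-system satisfies:*

*(i) for all $p\le M$, $b_p\ge M$ and the variance of $g_p(\sigma^1)$ under $\mathrm E'\langle\cdot\rangle$ is at most 4;*

*(ii) $\mathrm E'\langle Q(\sigma^1,\sigma^1)-\frac12Q(\sigma^1,\sigma^2)\rangle\preceq(1+2/M)\,\mathrm{Id}$.*

*Then $2\ln\mathrm E'[\langle\psi\rangle^{1/2}]<V(\lambda,c)+\eta$.*

*Proof.* Suppose there is a sequence of counterexamples with $M\to\infty$.

*Step 1: the GG identities.* Take the process $(u_a)$ of (F1) and i.i.d. copies $H_a$ of $H$. Let $\langle\cdot\rangle_*$ average over independent samples $(a^l,\sigma^l)$ with probabilities proportional to $u_aw_\sigma e^{H_a(\sigma)}$. By (F1), under $\mathrm E\langle\cdot\rangle_*$:

- one sample, together with its copy of the fields, has law $\mathrm E'\langle\cdot\rangle$;
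- the event $a^1=a^2$ has probability $1/2$;
- given this event, $(\sigma^1,\sigma^2)$ has law $\mathrm E'\langle\cdot\rangle$.

Define
$$O^{ll'}=1\{a^l=a^{l'}\}\,\big(1,K(\sigma^l,\sigma^{l'})\big).$$
It takes values in the compact set $\mathcal O=\{0\}\cup(\{1\}\times[-1,1]^4)$. Write $O_0$ for its first coordinate. We regard $Q$ and $q_-^2$ as functions of $O$, equal to zero at $O=0$. The field $g_p$ on the enlarged index set has covariance $C_p^{ll'}=1\{a^l=a^{l'}\}\pi_p(\sigma^l,\sigma^{l'})$.

Let $\chi$ be a function of the off-diagonal entries among the first $n$ samples, with $|\chi|\le1$. Gaussian integration by parts gives
$$\mathrm E\langle g_p(a^1,\sigma^1)\chi\rangle_*=b_p\,\mathrm E\Big\langle\chi\Big(\sum_{l=1}^nC_p^{1l}-nC_p^{1,n+1}\Big)\Big\rangle_*.$$
Subtract $\mathrm E\langle\chi\rangle_*$ times the same identity for $n=1$, $\chi=1$. By (i), the resulting left side has absolute value at most 2. Also, $C_p^{11}$ varies by only $O_p(1/M)$. Dividing by $b_p\ge M$ gives
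$$n\,\mathrm E\langle\chi C_p^{1,n+1}\rangle_*-\mathrm E\langle\chi\rangle_*\mathrm E\langle C_p^{12}\rangle_*-\sum_{l=2}^n\mathrm E\langle\chi C_p^{1l}\rangle_*\longrightarrow0.$$
Pass to a subsequence along which the array $O$ converges in law. The constants and the functions $C_p$ span a dense subspace of the continuous functions on $\mathcal O$. So the limit satisfies the GG identities. Let $\zeta$ be the law of its entry $O^{12}$.

*Step 2: on the support of $\zeta$ we have $q_-^2=0$ and $0\preceq Q\preceq Q_c$.* Let $o\ne0$ be in the support, and let $B$ be an open neighbourhood of $o$. Let $E_n$ be the event that all entries among the first $n$ samples lie in $B$. For each $l\le n$, the GG identities give
$$\Pr\{E_n,\ O^{l,n+1}\notin B\}=\Pr\{E_n\}(1-\zeta(B))/n.$$
Hence $\Pr\{E_{n+1}\}\ge\zeta(B)\Pr\{E_n\}$, and every $E_n$ has positive probability.

Since $E_n$ is open, systems with arbitrarily large $M$ contain $n$ pairs $(x^l,y^l)$ whose mutual values of $K$ are all within $1/n$ of those of $o$. Given $v\in\mathbb R^2$, put $s^l=v_1x^l+v_2y^l$. As $n,M\to\infty$, the inequalities $\|\sum_ls^l\|^2\ge0$ and $\|s^1-s^2\|^2\ge0$ give
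$$0\le v^TQ(o)v\le v^TQ_cv.$$

The Gram matrix of the $x^l$ is a constant matrix plus a matrix of operator norm at most 3. Centring removes the constant part. So $\sum_l((x^l-\bar x)^Tz)^2\le3$ whenever $\|z\|\le1$, where $\bar x$ is the mean of the $x^l$. The same holds for the $y^l$. Now
$$(x^l)^Ty^{l'}-\bar x^T\bar y=(x^l-\bar x)^Ty^{l'}+\bar x^T(y^{l'}-\bar y),$$
so this $n\times n$ matrix has Frobenius norm at most $2\sqrt{3n}$. Its antisymmetric part has entries $q_-(\sigma^l,\sigma^{l'})$. One of the off-diagonal ones therefore has square at most $12/(n-1)$. Letting $n\to\infty$ gives $q_-^2(o)=0$.

*Step 3: the values of $Q$ on the support are totally ordered.* If not, there are support points $o,o'$ and vectors $v,v'$ such that $T=v^TQv$ and $T'=v'^TQv'$ satisfy
$$T(o)<T(o'),\qquad T'(o)>T'(o').$$
By (F2), the arrays $T$, $T'$ and $T+T'$ are all ultrametric. By the GG identities, with positive probability $O^{12}$ is close to $o$ and $O^{13}$ is close to $o'$.

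In an ultrametric triangle the two smallest values coincide. On this event, therefore, $T^{23}=T^{12}$ and $T'^{23}=T'^{13}$. But then $(T+T')^{23}$ is smaller than both $(T+T')^{12}$ and $(T+T')^{13}$, a contradiction.

*Step 4: evaluating the limit.* Let $\bar Q$ be the mean of $Q$ under $\zeta$, given $O_0=1$. By (ii), $Q_c-\frac12\bar Q\preceq\mathrm{Id}$. Together with Step 2, this shows that $Q_c-\bar Q$ is admissible.

The array $\tau=O_0+\mathrm{tr}\,Q$ is ultrametric by (F2). On $\{O_0=1\}$ it takes values in $[1,3]$. Partition this range into intervals of length at most $\epsilon'$, and number those of positive probability $1,\dots,r$ in increasing order. Give level 0 to $O=0$. The array of levels is ultrametric and GG, so (F3) applies with $m_0=1/2$.

Let $Q^{(j)}$ be the conditional mean of $Q$ at level $j$. By Step 3 these matrices increase with $j$, and each is within $\epsilon'$ of every value of $Q$ at its level. Their mean given $O_0=1$ is still $\bar Q$. Lemmas 2.3 and 2.2 therefore give
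$$F(\psi)\le U(Q_c-\bar Q)\le V(\lambda,c)\tag{4}$$
for every partition.

Let $\psi_L$ be $\psi$ clipped to $[1/L,L]$. Give each index $a$ an independent copy $\xi_a$ of $\xi$. Applying (F1) to $Z$ and to $Z\langle\psi_L\rangle$ gives
$$2\ln\mathrm E'[\langle\psi_L\rangle^{1/2}]=\mathrm E\ln\langle\psi_L(\xi_a^Tx,\xi_a^Ty)\rangle_*.$$
Approximate the logarithm uniformly on $[1/L,L]$ by polynomials. The $n$-th moment of the average on the right is the expectation of a bounded continuous function of a covariance matrix, namely that of the $n$ Gaussian vectors $(\xi_{a^l}^Tx^l,\xi_{a^l}^Ty^l)$ given the samples.

By Step 2, as $M\to\infty$ this covariance converges in law to the block matrix with diagonal blocks $Q_c$ and off-diagonal blocks $Q(O^{ll'})$. The corresponding covariance for the cascade in (F3) has the same limit as $\epsilon'\to0$. Thus
$$\lim_{M\to\infty}\mathrm E'[\langle\psi_L\rangle^{1/2}]=\lim_{\epsilon'\to0}e^{F(\psi_L)/2}.$$

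By (3), $e^{F(\varphi)/2}$ is an iterated $L^p$ norm of $\sqrt\varphi$, with exponents $2m_j\ge1$. We have $\sqrt{\psi_L}\le\sqrt\psi+L^{-1/2}$. The triangle inequality and (4) therefore bound the limit by $e^{V/2}+L^{-1/2}$.

Finally,
$$\mathrm E'[\langle\psi\rangle^{1/2}]\le\mathrm E'[\langle\psi_L\rangle^{1/2}]+\sup_\sigma\big(\mathrm E(\psi-L)_+\big)^{1/2}.$$
The last term tends to zero as $L\to\infty$, uniformly for large $M$. Indeed, $\lambda$ lies in the open interval $\Lambda_c$, so a moment of $\psi$ of order greater than 1 is bounded for cosines near $c$. We conclude that $\limsup\mathrm E'[\langle\psi\rangle^{1/2}]\le e^{V/2}$, a contradiction. □

### 3.3 Proof of Theorem 3.1

Take $M$ from Lemma 3.2, large enough also that $\mathrm E\psi$ is bounded over cosines within $\delta=1/M$ of $c$. Let $\Sigma$ be the set of pairs that contribute to the sum, which we may assume nonempty. Give them weights $w_\sigma=\mu(x)\nu(y)$.

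For $s\ge0$, a $2\times2$ matrix $h\succeq0$, and $b\in\mathbb R^M$, consider
$$H(\sigma)=\lambda\sum_{l=1}^{n_s}(\xi_l^Tx)(\xi_l^Ty)+z^Tx+z'^Ty+\sum_{p\le M}b_pg_p(\sigma).$$
Here $n_s$ is Poisson with mean $s$, the $\xi_l$ are standard Gaussian, and the coordinate pairs $(z_i,z'_i)$ are i.i.d. $\mathcal N(0,h)$. All of these are independent. Put $\Phi(s,h,b)=2\ln\mathrm E\sqrt Z$.

At $s=0$, $b=0$, extend the sum to all pairs and apply Cauchy–Schwarz:
$$\mathrm E\sqrt Z\le\Big(\mathrm E\sum_x\mu(x)e^{z^Tx}\Big)^{1/2}\Big(\mathrm E\sum_y\nu(y)e^{z'^Ty}\Big)^{1/2}=e^{\mathrm{tr}\,h/4}.$$
Averaging the remaining fields inside the square root, by Jensen's inequality, gives
$$\Phi(s,h,b)\le C's+\tfrac12\mathrm{tr}\,h+\tfrac12\|b\|^2\tag{5}$$
for some constant $C'$.

We need three derivative formulas. First, adding a Poisson row gives
$$\partial_s\Phi=2\big(\mathrm E'[\langle\psi\rangle^{1/2}]-1\big).\tag{6}$$
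Second, suppose the covariance of the Gaussian part of $H$ moves in the direction of a kernel $\pi$. By Gaussian integration by parts, $\Phi$ changes at rate
$$\tfrac12\,\mathrm E'\big\langle\pi(\sigma^1,\sigma^1)-\tfrac12\pi(\sigma^1,\sigma^2)\big\rangle.\tag{7}$$
Third, direct differentiation gives
$$\partial_{b_p}^2\Phi=\mathrm E'\big[\langle g_p^2\rangle-\langle g_p\rangle^2\big]+\tfrac12\mathrm{Var}_{\mathrm E'}\langle g_p\rangle\ \ge\ \tfrac12\mathrm{Var}_{\mathrm E'\langle\cdot\rangle}(g_p).\tag{8}$$

Let $\gamma=e^{(V+\eta)/2}$ and fix $S>0$. Maximise
$$\Psi=\Phi-2(\gamma-1)s-\left(\tfrac12+\tfrac1M\right)\mathrm{tr}\,h-\sum_{p\le M}(b_p-M)^2$$
over $s\in[0,S]$, $h\succeq0$ and $b\in\mathbb R^M$. The function is continuous, and by (5) the maximum is attained. We check the hypotheses of Lemma 3.2 at a maximiser.

By (7), $\partial_{b_p}\Phi=\kappa_pb_p$ with $\kappa_p\in[0,1]$. Stationarity gives $2(b_p-M)=\kappa_pb_p$, so $b_p\ge M$. The second-order condition is $\partial_{b_p}^2\Phi\le2$. With (8), this gives (i).

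Increasing $h$ in the direction $vv^T$ moves the covariance in the direction of the kernel $v^TQv$. It cannot increase $\Psi$, so (7) gives (ii).

Lemma 3.2 and (6) now show that $\partial_s\Psi<0$ at the maximiser. The maximiser must therefore have $s=0$. By (5),
$$\max\Psi\le M\max_{b\in\mathbb R}\left(\tfrac12b^2-(b-M)^2\right)=M^3.$$
Since $\sqrt Z$ is convex in $H$, we have $\Phi(S,0,0)\le\Phi(S,0,(M,\dots,M))$. Hence
$$\Phi(S,0,0)\le M^3+2(\gamma-1)S.$$

Let $a_k$ be the left side in Theorem 3.1. Keeping only the term $n_S=k$ gives
$$e^{-S}\frac{S^k}{k!}a_k\le e^{M^3/2}e^{(\gamma-1)S}.$$
Take $S=k/\gamma$ and use $k!\le e\sqrt k\,(k/e)^k$. We obtain $a_k\le e^{1+M^3/2}\sqrt k\,\gamma^k$. Running the argument with $\eta/2$ in place of $\eta$ absorbs the factor $\sqrt k$. □

## 4. COROLLARIES, DISCUSSION, AND LINKS WITH PREVIOUS RESULTS

In this section $R$ is a Gaussian RP and $N=|\mathcal X||\mathcal Y|$. We repeatedly use one observation. If $\mathcal B$ is a random set of pairs and $\mu,\nu$ are uniform, then
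$$\Pr\{\mathcal B\ne\emptyset\}\le\sqrt N\;\mathrm E\sqrt{(\mu\otimes\nu)(\mathcal B)}.\tag{9}$$

**Corollary 4.1 (Exact exponent at every angle).** *Let $c\in[0,1]$, $0<|t-c|<1$ and $\eta>0$. There is $C=C(c,t,\eta)$ such that, for all $k,d,\mathcal X,\mathcal Y$,*
$$\Pr\{\text{some pair with }x^Ty=c\text{ crosses }t\}\le C\sqrt N\,e^{-k(J(c,t)-\eta)/2}.$$
*No larger number can replace $J(c,t)$.*

*Proof.* Take the $\lambda$ that attains $J(c,t)$. The indicator of crossing is at most $e^{\lambda k(x^TR^TRy-t)}$. Apply Theorem 3.1 and (9). Optimality is Theorem 2.4. □

This tells us exactly when the union bound can be improved. Let $c>0$. The proof of Lemma 2.2 shows that $V\le-\frac12\ln\Delta_c$, with equality only for $\lambda=0$ or $\lambda\le\lambda_0$. When $c<1$, both functions have slope $-c$ at $\lambda_0$. Throughout the range $0<|t-c|<1$ it follows that
$$J(c,t)>I(c,t)\ \text{ if }t>-c,\qquad J(c,t)=I(c,t)\ \text{ if }t\le-c.$$
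For orthogonal pairs, $J=I$ at all thresholds.

**Corollary 4.2 (Sign projection).** *Let $\theta\in(0,\pi/2)$ and $\eta>0$. Let $\mathcal B$ be the set of pairs with $|x^Ty|\ge\cos\theta$ and $(x^Ty)(x^TR^TRy)\le0$. There is $C=C(\theta,\eta)$ such that, for all $k,d,\mathcal X,\mathcal Y,\mu,\nu$,*
$$\mathrm E\sqrt{(\mu\otimes\nu)(\mathcal B)}\le Ce^{\eta k}\left(1+\tfrac12\cot^2\theta\right)^{-k/2}.$$
*In particular, $\Pr\{\mathcal B\ne\emptyset\}$ is at most $\sqrt N$ times the right side.*

*Proof.* Treat obtuse pairs by replacing $\mathcal Y$ with $-\mathcal Y$, and use subadditivity of the square root. Put $\ell=\cos\theta/\sin^2\theta$. For every $c\in[\cos\theta,1]$, the value $\lambda=-\ell$ belongs to $\Lambda_c$ and lies in the middle branch of $V$. Moreover,
$$e^{-V(-\ell,c)}=1+\ell c-\tfrac12\ell^2(1-c^2)\ge1+\tfrac12\cot^2\theta.$$
Cover $[\cos\theta,1]$ by finitely many of the intervals supplied by Theorem 3.1, and add the resulting bounds. □

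Corollary 4.2 and Theorem 2.1 together prove (1). Table 1 compares it with what the earlier results give through the union bound. The first column of bounds is stated for subgaussian RP, and the others for Gaussian RP.

| $\theta$ | Bound of [8] | Bound of [6] | Exact single-pair probability | Optimal value (1) |
|---|---|---|---|---|
| 60° | 32 | 8 | 6.95 | 6.49 |
| 45° | 16 | 4 | 2.89 | 2.47 |
| 30° | 10.67 | 2.67 | 1.44 | 1.09 |
| 10° | 8.25 | 2.06 | 0.57 | 0.35 |

**Table 1:** Limiting value of $k/\ln N$ that guarantees no sign flips.

The next corollary returns to the additive guarantee of [8]. At each fixed distortion, the exponent for all $n^2$ dot products of $n$ points turns out to be the same as for their $n$ norms.

**Corollary 4.3 (All dot products at a fixed distortion).** *Let $\epsilon\in(0,1)$ and $\eta>0$. There is $C=C(\epsilon,\eta)$ such that any $n$ unit vectors satisfy*
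$$\Pr\Big\{\max_{i,j}|x_i^TR^TRx_j-x_i^Tx_j|\ge\epsilon\Big\}\le Cn\exp\Big(-\frac k2\big(\epsilon-\ln(1+\epsilon)-\eta\big)\Big).$$
*The exponent is optimal.*

*Proof.* Let $G(z)=-\ln(1-z)-z$ and $\ell=\epsilon/(1+\epsilon)<1/2$. We claim that
$$V(\lambda,c)-\lambda c\le G(\ell)\qquad\text{for }\lambda=\pm\ell\text{ and all }c\in[0,1].$$

In the first branch, the left side minus the right side is $z-\operatorname{artanh}z\le0$, where $z=\ell(1-c)$.

In the second branch, use $(1-\ell)e^\ell\le1-\ell^2/2$ and $e^z(1-z^2/2)\le1+z$ for $z\ge0$. These give
$$(1-\ell)e^{\ell+\ell c}\le1+\ell c-\tfrac12\ell^2(1-c^2),$$
which is the claim.

In the third branch $c\le\ell/2$. Twice the left side is
$$G(\ell(1-c))+G(-\ell(1+c))\le G(\ell)+\tfrac12\ell^2+\ell^2c^2\le2G(\ell).$$

Finally, $\ell\epsilon-G(\ell)=\epsilon-\ln(1+\epsilon)$. Cover $[0,1]$ by finitely many intervals from Theorem 3.1, shrunk to length at most $\eta/2$. Treat both tails and both signs of the cosine as before, and apply (9) with $N=n^2$. For optimality, take orthonormal vectors and apply Cramér's theorem to their $n$ independent projected norms. □

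Since $\epsilon-\ln(1+\epsilon)>\epsilon^2/4$ on $(0,1)$, the right side can be replaced by $C(\epsilon)\,n\exp(-k\epsilon^2/8)$. For Gaussian RP, the bound of [8] thus covers all pairs at the price of a factor of order $n$, instead of $n^2$.

## 5. AN APPLICATION IN MACHINE LEARNING THEORY

The risk bounds of [6, 8, 9] charge for RP through the probability that well-classified points lose their sign or margin. We consider the corresponding quantity for a randomised classifier and a single draw of $R$.

Let $\mu$ be a distribution on finitely many unit weight vectors $w$. Let $\nu$ be the empirical distribution of the vectors $y_ix_i$, where the inputs $x_i$ have unit length and the labels are $y_i=\pm1$. The distribution $\mu$ may depend on the sample, but neither may depend on $R$. Define the flipped mass
$$\mathcal F_\theta(R)=\Pr_{w\sim\mu,\,z\sim\nu}\{w^Tz\ge\cos\theta,\ (Rw)^TRz\le0\}.$$
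The average training error after projection is at most the average margin error at $\cos\theta$ before projection, plus $\mathcal F_\theta(R)$.

**Theorem 5.1.** *Let $\theta\in(0,\pi/2)$, $\eta>0$ and $\delta\in(0,1)$. For Gaussian RP, with probability at least $1-\delta$,*
$$\mathcal F_\theta(R)\le C(\theta,\eta)\,\delta^{-2}e^{\eta k}\left(1+\tfrac12\cot^2\theta\right)^{-k}.$$
*No data-independent random linear map satisfies such a bound on $\mathcal F_\theta$, for all $d,\mu,\nu$, with a larger base in place of $1+\frac12\cot^2\theta$.*

*Proof.* Apply Markov's inequality to Corollary 4.2. For the converse, take uniform distributions on the sets of Theorem 2.1. One flipped pair already has mass $1/(|\mathcal X||\mathcal Y|)$. □

The expectation of $\mathcal F_\theta(R)$ can be as large as $(\sin\theta)^{k+o(k)}$. For a typical $R$, the flipped mass is exponentially smaller than this worst-case expectation.

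## 6. CONCLUSIONS

We found the exact exponential number of dot products that a Gaussian RP preserves in the worst case, at every angle and every fixed distortion below 1. Two-level clusters are extremal. For signs, they also show that no other data-independent linear map has a better exponent in high input dimension.

Our results have three limits. The upper bound is proved only for Gaussian matrices. Its constant comes from a compactness argument, so it gives exponents but no numerical guarantee at a given $k$. Finally, optimality is in terms of the product $|\mathcal X||\mathcal Y|$, and the extremal sets for sign flips have unequal sizes. The exact threshold when both sizes are prescribed remains open.
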